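# Rare Negatives Are Expensive for Convex Positive and Unlabeled Learning of Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-Sensitive Positive and Unlabeled learning (CSPU), proposed by Chen, Gong, and Yang, is a convex kernel method that requires the false negative cost $c_1$ to exceed the false positive cost $c_{-1}$. This paper determines how far other convex losses, regularizers, and kernels can improve it or lift that requirement. We consider methods that minimize one convex PU objective, fixed in advance, with continuous features, an unpenalized bias, and unlimited data. Their cost-sensitive error at normalized margin $2^{-k}$ is compared with that of the best halfspace at margin $\gamma$. Let $\kappa=1+c_{-1}/c_1$ and $\Lambda=k\min\{k,\log_2 2\kappa\}$. When $k\gtrsim\log(1/\gamma)$ and $\gamma\Lambda$ is below an absolute constant, the optimal worst-case ratio is $\Theta(\kappa/(\gamma\Lambda))$, even if the threshold is chosen in hindsight. In this sense, norm-constrained CSPU is optimal when $c_1\ge c_{-1}$. When $c_{-1}>c_1$, every such method loses a factor of order $\kappa/\min\{k,\log_2 2\kappa\}$ against stochastic gradient descent. With at most $\gamma2^k-1$ features, the lower bound needs no margin for the learner and forces its AUC down to $1/2+O(\gamma\Lambda)$.

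*Keywords:* positive and unlabeled learning, class imbalance, cost-sensitive learning, convex surrogate, lower bound

## 1. Introduction

Positive and Unlabeled learning (PU learning) builds a classifier without labeled negative examples. Class imbalance can affect it in either direction. When a few confirmed frauds are labeled, the positive class is rare. In semi-supervised novelty detection [2], the labeled examples are the normal ones, so the rare and costly class is the one that is never labeled.

Chen, Gong, and Yang [1] treat the first direction. Their CSPU algorithm applies the weighted composite loss $c_1\ell(z)-c_{-1}\ell(-z)$ to the positive examples, where $\ell$ is the double hinge loss. Their Theorem 1 shows that this function is convex, and its proof uses $c_1>c_{-1}$. One might hope that a better loss would handle the second direction equally well. Indeed, Section 4 gives a convex and unbiased PU objective for every pair of costs.

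However, no such objective handles the second direction equally well. Intuitively, any curvature in the loss on unlabeled data also acts on the hidden positives. If these greatly outnumber the negatives, a few positive outliers overpower the negative class. Removing the curvature does not help, because the negatives then enter only through their mean feature vector. We turn this dilemma into a tight bound.

Our contributions are listed below. They concern exact minimizers of the population objectives in Definition 1, and they assume that $\gamma\Lambda$ is small.

- For $k\gtrsim\log(1/\gamma)$, the best approximation ratio at normalized margin $2^{-k}$, in the worst case over dimensions, priors, and distributions, is $\Theta(\kappa/(\gamma\Lambda))$ (Theorem 2).
- Let the negatives have prior $1/\kappa$ and let the input dimension be large. Every method with at most $\gamma2^k-1$ features has a minimizer with AUC at most $1/2+O(\gamma\Lambda)$ on some problem. On that problem, a margin halfspace errs on only an $O(\gamma\Lambda/\kappa)$ fraction of each class (Theorem 5).
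- An asymmetric double hinge loss with a Gaussian kernel attains the optimal ratio, and it is the CSPU loss when $c_1\ge c_{-1}$ (Theorem 3). Stochastic gradient descent on an objective that is convex only in expectation attains $O(1/(\gamma k))$ for all costs, up to a vanishing additive error (Proposition 4).

Section 2 discusses earlier work, and Section 3 states the main result. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Related Work

### 2.1. Convex PU Learning

Biased SVM [3] and weighted logistic regression [4] apply convex losses to the positive and unlabeled sets. Du Plessis et al. [5] obtained convex unbiased risks and introduced the double hinge loss.

Charoenphakdee and Sugiyama [6] come closest to our question. They proved that the cost-sensitive unbiased risk is convex when $c_1\ge c_{-1}$ and $\ell(z)-\ell(-z)$ is linear, and they observed that this guarantee is lost for the opposite ordering. They also proposed thresholding a fitted density ratio, which gives a convex problem for all costs. We know of no earlier lower bound for the opposite ordering. Ours allows biased objectives and arbitrary thresholds, so it includes least-squares density ratio fitting over the models of Definition 1.

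### 2.2. Limits of Convex Surrogates

In supervised learning, convex surrogates over linear functions have approximation ratio $\Theta(1/\gamma)$ [7, 8]. Daniely et al. [9] proved lower bounds of order $1/\gamma$ for efficient kernel methods and $1/\sqrt\gamma$ for efficient finite-dimensional methods, up to polylogarithmic factors. Their results cover approximate minimizers and the zero-one error of kernel methods, which ours do not. Supervised bounds cannot reveal our dependence on $\kappa$, since costs can be absorbed into a supervised distribution by reweighting.

Several of our tools come from this literature. Averaging over slices in a random direction to obtain a low-degree polynomial is due to [9], and we use a Hermite version in the spirit of [10]. Kou et al. [11] use two problems with opposite labels on a common band in a lower bound for erased features. They also integrate powers of the Fejér kernel, as we do. Placing a polynomial of a halfspace in a kernel ball follows [12, 13]. Gradient descent on unbiased losses that are convex only in expectation appears in [14].

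The new ingredients are an equilibrium construction of the hard problems (Lemma 8) and an inequality that extracts the factor $\kappa$ from arbitrary convex losses (Lemma 9).

## 3. The Learning Framework

### 3.1. Problem Setting

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. A *problem* consists of class-conditional distributions $P_1,P_{-1}$ and a prior $\pi\in(0,1)$. Unlabeled data follow $P_{\rm u}=\pi P_1+(1-\pi)P_{-1}$. For costs $c_1,c_{-1}>0$, the risk of $f$ at margin $\rho\ge0$ is
$$R_\rho(f)=\pi c_1P_1(f\le\rho)+(1-\pi)c_{-1}P_{-1}(f\ge-\rho).$$
A *halfspace* is a function $t(x)=\langle v,x\rangle+v_0$ with $\|v\|+|v_0|\le1$. Let $\mathrm{OPT}_\gamma=\inf_tR_\gamma(t)$. For a positive integer $k$, put
$$\kappa=1+c_{-1}/c_1,\qquad \chi=\log_2(2\kappa),\qquad \Lambda=k\min\{k,\chi\}.$$
We write $z^\pm=\max\{\pm z,0\}$. The symbols $C$ and $\epsilon_0$ denote large and small positive absolute constants, which may change between occurrences.

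### 3.2. Convex PU Classification

**Definition 1.** A *convex PU method* consists of:

- a continuous map $\Phi$ from $\mathbb S$ into the unit ball of a Hilbert space $\mathcal H$;
- convex functions $\varphi,\psi:\mathbb R\to\mathbb R$;
- a lower semicontinuous convex $\Omega:\mathcal H\to[0,\infty]$ with $\Omega(0)=0$.

Over functions $f=\langle w,\Phi\rangle+b$, it minimizes
$$J(w,b)=\mathbb E_{P_1}\varphi(f)+\mathbb E_{P_{\rm u}}\psi(f)+\Omega(w).\tag{1}$$
The method may depend on $d,\pi,c_1,c_{-1},\gamma,k$, but not on $P_{\pm1}$. We require that minimizers exist and are bounded uniformly over $P_{\pm1}$. The size of this bound plays no role.

The last requirement holds if $(\varphi+\psi)(z)\to\infty$ as $|z|\to\infty$ and $\Omega(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Indeed, tangent lines at a minimizer of $\varphi+\psi$ give $J\ge\min(\varphi+\psi)-O(\|w\|)+\Omega(w)$, which bounds $w$. For bounded $w$, the objective increases with $|b|$ outside a fixed interval.

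In particular, the population version of the CSPU objective [1, Eq. (12)] is a convex PU method. The losses in Definition 1 need not be smooth, monotone, Lipschitz, or unbiased.

### 3.3. Cost-Sensitive Approximation Ratio

A method has *ratio $\mathcal A$ at resolution $k$* if, on every problem, every minimizer satisfies
$$\inf_{b'\in\mathbb R}R_\rho(f-b')\le\mathcal A\cdot\mathrm{OPT}_\gamma,\qquad \rho=2^{-k}\|w\|.$$
Some limit on resolution is needed, because universal kernels can approximate the Bayes classifier. Margin bounds like Theorem 2 of [1] are informative for $n$ examples when $\rho\gtrsim\|w\|/\sqrt n$, which corresponds to $k\approx\frac12\log_2n$.

Let $\mathcal A^*$ be the infimum of the ratios that convex PU methods can attain for all $d$ and $\pi$.

**Theorem 2.** *If $\gamma\Lambda\le\epsilon_0$ and $k\ge C\log(1/\gamma)$, then*
$$\frac1C\cdot\frac{\kappa}{\gamma\Lambda}\le\mathcal A^*\le C\cdot\frac{\kappa}{\gamma\Lambda}.$$

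The proof is completed at the end of Section 5.

## 4. Attainable Ratios

Define the asymmetric double hinge losses
$$\ell_y(z)=\tfrac12\big[c_y(1-yz)+a_y(-1-z)^++a'_y(z-1)^+\big],\qquad y=\pm1,\tag{2}$$
where $a_1=\max\{c_1,c_{-1}\}$, $a_{-1}=c_{-1}$, $a'_1=c_1$, and $a'_{-1}=\min\{c_1,c_{-1}\}$.

Since $a_1\ge a_{-1}$ and $a'_1\ge a'_{-1}$, both $\varphi=\pi(\ell_1-\ell_{-1})$ and $\psi=\ell_{-1}$ are convex. With these choices, the loss terms of (1) equal $\pi\mathbb E_{P_1}\ell_1(f)+(1-\pi)\mathbb E_{P_{-1}}\ell_{-1}(f)$. For $c_1\ge c_{-1}$, this is the CSPU risk.

**Theorem 3.** *Let $\gamma\Lambda\le1/4$. Use the losses (2), the kernel $\exp(-2k\|x-x'\|^2)$, and the constraint $\|w\|\le B:=C^k/\gamma$. Then every minimizer satisfies*
$$R_{1/2}(f)\le\frac{512\kappa}{\gamma\Lambda}\,\mathrm{OPT}_\gamma.$$

*Proof.* Let $T_k$ be the Chebyshev polynomial, and let $F(z)=(1-T_k(z))/(k^2(1-z))$. On $[-1,1]$ we have $0\le F(z)\le\min\{1,2/(k^2(1-z))\}$. For $u>0$,
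$$F(\cosh u)=\Big(\frac{\sinh(ku/2)}{k\sinh(u/2)}\Big)^2\in[1,e^{ku}].$$
Put $\eta=\Lambda/(8k^2)\le1/8$, and define
$$E(s)=F\big(1+s(2\eta-s)/2\big)^2,\qquad p(s)=-1+\frac2\gamma\int_0^sE.$$
On $[0,2\eta]$, the argument of $F$ lies in $[1,\cosh\eta]$, so $1\le E\le e^{2k\eta}$. At a point of $[-1,1]$ at distance $u>0$ from that interval, the argument lies in $[0,1-\eta u]$, so $E\le\min\{1,2/(k^2\eta u)\}^2$. Using $k\eta\le e^{k\eta}$ and $e^{4k\eta}\le2\kappa$, we obtain
$$\int_{-1}^0E\le\frac4{k^2\eta}=\frac{32}\Lambda,\qquad \int_0^1E\le\frac{2e^{4k\eta}+4}{k^2\eta}\le\frac{64\kappa}\Lambda.$$
Also $\gamma\le1/(4\Lambda)\le2\eta$, because $\Lambda\ge k$. Thus $p$ is nondecreasing, $p(0)=-1$, $p(\gamma)\ge1$, and
$$-\frac{64}{\gamma\Lambda}\le1+p\le\frac{128\kappa}{\gamma\Lambda}\quad\text{on }[-1,1].\tag{3}$$

Next, let $t$ be a halfspace. The polynomial $p$ has degree below $4k$ and is bounded by $1+2e^{k/4}/\gamma$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^k/\gamma$.

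On $\mathbb S$, the kernel equals $e^{-4k}\sum_j(4k)^j\langle x,x'\rangle^j/j!$. For $j\le4k$, the function $\langle v,\cdot\rangle^j$ therefore has norm at most $e^{2k}\|v\|^j$, and $t^j$ has norm at most $e^{2k}$. Hence $p\circ t$ is feasible.

The loss $\ell_y(p(t(x)))$ vanishes if $yt(x)>\gamma$. Otherwise it is at most $128\kappa c_y/(\gamma\Lambda)$, by (3). Finally, $\ell_y(z)\ge\frac{c_y}4\mathbb 1_{yz\le1/2}$. Comparing a minimizer with $p\circ t$ proves the claim. □

The factor $\kappa$ disappears if convexity is required only in expectation.

**Proposition 4.** *Let $\gamma k\le1/4$. Given $\pi$, $n$ positive examples, and $n$ unlabeled examples, stochastic gradient descent uses $O(n^2)$ kernel evaluations and returns $f$ with $\|w\|\le B$ and*
$$\mathbb E R_{1/2}(f)\le\frac C{\gamma k}\mathrm{OPT}_\gamma+\frac{C(c_1+c_{-1})B}{\sqrt n}.$$

*Proof.* Use the same kernel, $b=0$, and the losses $\ell_y(z)=c_y(1-yz)^+$. The population risk is convex. With right derivatives, an unbiased estimate of its subgradient is
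$$\pi(\ell_1'-\ell_{-1}')(f(x^{\rm p}))\,\Phi(x^{\rm p})+\ell_{-1}'(f(x^{\rm u}))\,\Phi(x^{\rm u}),$$
which has norm at most $2(c_1+c_{-1})$. Averaged projected gradient descent therefore has expected excess risk at most $2(c_1+c_{-1})B/\sqrt n$ [15, Chapter 14].

The polynomial above, constructed with $\kappa=1$ and $\Lambda=k$, has hinge risk at most $CR_\gamma(t)/(\gamma k)$. Twice the hinge risk bounds $R_{1/2}$. □

## 5. Theoretical Analysis of the Lower Bound

Throughout this section, $\pi=1-1/\kappa$. Then $\pi c_1=(1-\pi)c_{-1}$, so the costs are inversely proportional to the class sizes, as recommended in [1]. For independent $X_y\sim P_y$, let
$$\mathrm{AUC}(f)=\Pr[f(X_1)>f(X_{-1})]+\tfrac12\Pr[f(X_1)=f(X_{-1})].$$

**Theorem 5.** *Let $k\ge5$, $\gamma\Lambda\le\epsilon_0$, and $d\ge Ck/\gamma^2$. For every convex PU method, there are finitely supported $P_{\pm1}$ and a minimizer $f=\langle w,\Phi\rangle+b$ such that:*

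1. *some halfspace $t$ has $P_y(yt\le\gamma)\le C\gamma\Lambda/\kappa$ for both $y$;*
2. *$\Pr[f(X_1)-f(X_{-1})>2^{-k}\|w\|]\le\frac12+C\gamma\Lambda$.*

*If $\dim\mathcal H+1\le\gamma2^k$, the second conclusion can be strengthened to $\mathrm{AUC}(f)\le\frac12+C\gamma\Lambda$.*

The proof uses four lemmas. The first two find sets that a score can separate only by being large elsewhere, or by having a large norm. The last two build a pair of problems on which the method cannot exploit the first option.

### 5.1. Sets That Are Hard to Separate

**Lemma 6.** *Let $p$ have degree at most $k$, with $|p|\le1$ on $[-1,0]$ and $|p|\le\kappa$ on $[0,1]$. Then $|p(s)-p(0)|\le C\Lambda s$ for $0\le s\le1/(32\Lambda)$.*

*Proof.* Bernstein's growth inequality [16] states that a polynomial of degree at most $j$, bounded by $1$ on $[-1,1]$, is bounded by $(|z|+|z^2-1|^{1/2})^j\le e^{j|z|}$ at $z\in\mathbb C$. Rescaling the first bound gives:

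(∗) A polynomial of degree at most $j$, bounded by $1$ on $[-a,0]$, is bounded by $e^5$ on $|z|\le a/j^2$.

If $\chi\ge k$, then (∗) bounds $p$ on $|z|\le1/\Lambda$.

Otherwise, $|p|\le\kappa e^\chi\le2^{3\chi}$ on $|z|\le\chi/k$. By Cauchy's estimates, the Taylor truncation of degree $j=\lceil3\chi\rceil\le4\chi$ is within $1$ of $p$ on $|z|\le\chi/(2k)$. Applying (∗) to this truncation on $[-\chi/(2k),0]$ gives $|p|\le2e^5+1$ on $|z|\le1/(32k\chi)$.

In both cases, Schwarz's lemma finishes the proof. □

Let $S^1$ be the unit circle in $\mathbb R^2$.

**Lemma 7.** *Let $k,\gamma,d$ be as in Theorem 5, let $\Phi$ be as in Definition 1, and let $Z_0\subset\mathbb S$ have at most $2^k$ points. There exist a finite nonempty set $Z\supseteq Z_0$, weights $\omega:Z\to\{1,1/\kappa\}$ equal to $1$ on $Z_0$, continuous maps $x_1,\dots,x_N:S^1\to\mathbb S$, and halfspaces $t_e$ with the following properties. For every $e\in S^1$, writing $X(e)=\{x_i(e):i\le N\}$:*

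*(a) $t_e>\gamma$ on $X(e)$, while $t_e<-\gamma$ on $X(-e)$ and on the points of $Z$ of weight $1$.*

*(b) For an absolute constant $C_1\ge1$, every $h=\langle w,\Phi\rangle+b$ satisfies*
$$\min_{X(e)}h-\max_{X(-e)}h\le C_1\gamma\Lambda\max_Z\omega|h|+2^{-k-1}\|w\|.$$

*Proof.* Extend $\Phi$ to $\mathbb R^d\setminus\{0\}$ by radial projection. Let $U\in\mathbb R^{d\times3}$ and $\xi\in\mathbb R^d$ have independent standard Gaussian entries. For $\theta\in\mathbb R^3$ with $\|\theta\|\le1/8$, put
$$\zeta=U\theta+\sqrt{1-\|\theta\|^2}\,\xi,\qquad x(\theta,\xi)=\zeta/\|\zeta\|.$$

*Polynomial approximation.* Decompose $\Phi=\sum_j\Phi_j$ by Hermite degree. For fixed $U$ and $\theta$, the law of $\zeta$ has a bounded density relative to the standard Gaussian. We may therefore apply Mehler's formula term by term:
$$\mathbb E_\xi\Phi(\zeta)=\sum_jQ_j(\theta),\qquad Q_j(\theta)=\|\theta\|^j\,\Phi_j(U\theta/\|\theta\|).$$
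All monomials of $\Phi_j$ have degree at most $j$ and the parity of $j$. Hence $Q_j$ is a homogeneous polynomial of degree $j$. For unit $\theta$, the vector $U\theta$ is standard Gaussian, so $\sum_j\mathbb E_U\|Q_j(\theta)\|^2\le1$.

Homogeneous polynomials of degree $j$ on $\mathbb R^3$ form a rotation-invariant space of dimension at most $3^j$. Consequently, the maximum of $\|Q_j\|^2$ on the unit sphere is at most $3^j$ times its average. By Markov's inequality applied to the sum of these averages, with probability at least $3/4$ we have $\|Q_j(\theta)\|\le2(\sqrt3\|\theta\|)^j$ for all $j$ and $\theta$. In that event,
$$\Big\|\mathbb E_\xi\Phi(\zeta)-\sum_{j\le k}Q_j(\theta)\Big\|\le4^{-k}\qquad\text{whenever }\|\theta\|\le1/8.\tag{4}$$

*Geometry.* Let $\Pi=U^\top/\sqrt d$. Since $d\ge Ck/\gamma^2$, Gaussian tail bounds let us fix $U$ satisfying (4), $\|\Pi\Pi^\top-I\|\le\gamma$, and $\|\Pi x\|\le\gamma$ for all $x\in Z_0$. They also show that the compact set
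$$\Xi=\{\xi:\ |\|\xi\|^2/d-1|\le\gamma,\ \|U^\top\xi\|\le\gamma d\}$$
has probability at least $1-4^{-k}$. For $\xi\in\Xi$, we have $|\|\zeta\|^2/d-1|\le5\gamma/4$ and $\|U^\top\zeta/d-\theta\|\le9\gamma/8$. Thus $\|\Pi x(\theta,\xi)-\theta\|\le2\gamma$.

Define
$$t_e(x)=\tfrac12\big(\langle(1,e),\Pi x\rangle-12\gamma\big),\qquad \theta_e=\frac{(2,e)}{8\sqrt5},\qquad s_0=48\sqrt5\,\gamma.$$
Each $t_e$ is a halfspace, since $\gamma$ is small. As $s_0\theta_{\pm e}=6\gamma(2,\pm e)$, we get $\pm t_e(x(s_0\theta_{\pm e},\xi))\ge3\gamma/2$ for $\xi\in\Xi$.

The compact set $\mathcal N=\{x\in\mathbb S:t_e(x)\le-2\gamma\text{ for all }e\}$ contains $Z_0$. It also contains $x(s\theta_e,\xi)$ for all $s\in[-1,0]$, $e\in S^1$, and $\xi\in\Xi$. Put $\omega=1$ on $\mathcal N$ and $\omega=1/\kappa$ elsewhere.

Let $Z$ be the union of $Z_0$ with finite $4^{-k}$-nets of $\mathcal N$ and of $\mathbb S$, in the distance $\|\Phi(x)-\Phi(x')\|$. By uniform continuity, choose $\xi_1,\dots,\xi_N\in\Xi$ so that, for every $e$, the points $x_i(e)=x(s_0\theta_e,\xi_i)$ form a $4^{-k}$-net of $\{x(s_0\theta_e,\xi):\xi\in\Xi\}$. This proves (a).

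*The inequality.* Put $M=\max_Z\omega|h|$ and $\varepsilon=4^{-k}\|w\|$. By (4), the polynomial
$$p_e(s)=b+\sum_{j\le k}\langle w,Q_j(s\theta_e)\rangle$$
is within $3\varepsilon$ of $\mathbb E[h(x(s\theta_e,\xi))\mid\xi\in\Xi]$ for $|s|\le1$. Therefore $|p_e|\le M+4\varepsilon$ on $[-1,0]$, and $|p_e|\le\kappa(M+4\varepsilon)$ on $[0,1]$. Since $p_e(0)=p_{-e}(0)$, Lemma 6 gives
$$\min_{X(e)}h-\max_{X(-e)}h\le p_e(s_0)-p_{-e}(s_0)+8\varepsilon\le C_1\gamma\Lambda(M+4\varepsilon)+8\varepsilon.$$
This implies (b), because $C_1\gamma\Lambda\le1$ and $12\cdot4^{-k}\le2^{-k-1}$. □

### 5.2. Two Problems in Equilibrium

Put $L_1=\varphi+\pi\psi$ and $L_{-1}=\psi/\kappa$, so that $J=\sum_y\mathbb E_{P_y}L_y(f)+\Omega(w)$. Fix $0<m\le1/200$, and set $m_{-1}=m$ and $m_1=m/\kappa$.

The next two lemmas hold for any finite nonempty $Z$, any weights $\omega\in(0,1]$, and any continuous maps $x_1,\dots,x_N$. Coinciding points with different indices are treated as separate copies.

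We consider two problems, indexed by $\sigma=\pm$, with class-conditional distributions
$$P_{\sigma,y}=(1-\mu_{\sigma,y})A_{\sigma y}+m_y\sum_{x\in Z}\lambda_{\sigma,y}(x)\,\omega(x)\,\nu(x)\,\delta_x.\tag{5}$$
Here $A_\pm$ are distributions on $X(\pm e)$, $\nu$ is a distribution on $Z$, and $\lambda_{\sigma,y}(x)\in[1,2]$. The number $\mu_{\sigma,y}\le2m_y$ makes the total mass one. Thus the two problems give opposite labels to $A_+$ and $A_-$.

For functions $f_\sigma=\langle w_\sigma,\Phi\rangle+b_\sigma$, write
$$h=f_+-f_-,\qquad G=\min_{X(e)}h-\max_{X(-e)}h,\qquad M=\max_Z\omega|h|.$$

**Lemma 8.** *There exist $e$, problems (5), minimizers $f_\pm$ of their objectives, and subgradients $s_{\sigma,y}(x)\in\partial L_y(f_\sigma(x))$ such that:*

*(E1) $h=\pm G/2$ on the support of $A_\pm$, and $\omega|h|=M$ on the support of $\nu$.*

*(E2) For $x\in Z$, $\lambda_{\sigma,y}(x)$ maximizes $\lambda\,\sigma h(x)\,s_{\sigma,y}(x)$ over $\lambda\in[1,2]$.*

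*(E3) The functionals $F_\sigma(f)=\sum_y\mathbb E_{P_{\sigma,y}}[s_{\sigma,y}f]$ satisfy*
$$F_\sigma(1)=0,\qquad F_\sigma(f_\sigma)\le0,\qquad F_+(h)-F_-(h)\le0.$$

*Proof.* Choose $B_0$ so that all minimizers have $\|w\|+|b|<B_0$. A *state* lists the following data:

- candidate values of $f_\sigma$ and $s_{\sigma,y}$ at the points $x_i(\sigma ye)$ and on $Z$;
- the probability vectors $A_\pm$ and $\nu$;
- the numbers $\lambda_{\sigma,y}(x)$.

Restrict the scores to $[-B_0,B_0]$, and the candidate subgradients to a compact interval containing all subgradients at those scores. The states form a finite-dimensional compact convex set $\mathcal C$, which does not depend on $e$.

Define a set-valued map $\Gamma_e$ on $\mathcal C$ by the following simultaneous replacements.

- The scores of $f_\sigma$ become those of any minimizer of $F_\sigma+\Omega$ over $\|w\|+|b|\le B_0$.
- Each $s_{\sigma,y}(x)$ becomes any subgradient at the current score.
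- $A_\sigma$ becomes any distribution on the minimizers of $\sigma h$ in $X(\sigma e)$.
- $\nu$ becomes any distribution on the maximizers of $\omega|h|$ in $Z$.
- Each $\lambda_{\sigma,y}(x)$ becomes any maximizer in (E2).

The values of $\Gamma_e$ are nonempty and convex, and its graph is closed jointly in $e$ and the state. For the first replacement, this follows from weak compactness of the ball, weak lower semicontinuity of $\Omega$, and norm continuity of $\Phi(x_i(e))$.

We use the fixed point index for such maps [17]. It is an integer, defined on relatively open subsets of $\mathcal C$ with no fixed point on their boundary. It is additive, equals $1$ on $\mathcal C$, and is invariant under linear conjugacy and under homotopies without boundary fixed points.

Let $\Delta=\min_{X(e)}h+\max_{X(-e)}h$, a continuous function of the state. Suppose that no $\Gamma_e$ has a fixed point with $\Delta=0$. Then the indices $i_\pm(e)$ of $\Gamma_e$ on $\{\pm\Delta>0\}$ are independent of $e$ and sum to $1$. Exchanging the two values of $\sigma$ conjugates $\Gamma_e$ to $\Gamma_{-e}$ and reverses the sign of $\Delta$. Hence $i_-(e)=i_+(-e)=i_+(e)$, which is impossible for integers summing to $1$.

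A fixed point with $\Delta=0$ therefore exists, and it satisfies (E1) and (E2). By the subgradient inequality, its $f_\sigma$ minimizes $J$ over the ball, and hence globally. It thus lies in the interior of the ball, so it also minimizes the convex function $F_\sigma+\Omega$ globally. Varying the bias gives the first relation in (E3), and comparing with zero gives the second. Comparing each $f_\sigma$ with $f_{-\sigma}$ and adding gives the third. □

Let $L=L_1+L_{-1}=\varphi+\psi$. This function has a minimizer, as the problem $P_1=P_{-1}=\delta_x$ shows. By translating the losses and the bias, we may assume that $0$ is a minimizer. Choose $g$ with
$$\kappa g\in\partial\psi(0),\qquad-\kappa g\in\partial\varphi(0).$$

**Lemma 9.** *If $g\ne0$, then the equilibrium of Lemma 8 satisfies $G\le0$ or $G>mM/128$.*

*Proof.* Suppose that $0<G\le mM/128$. In particular, $M\ge4G$. Define
$$S_y(x)=\max_\sigma|s_{\sigma,y}(x)|,\qquad H=\sum_{x\in Z}\nu(x)\sum_ym_yS_y(x),$$
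$$q_{\sigma,y}=(1-\mu_{\sigma,y})\,\mathbb E_{A_{\sigma y}}s_{\sigma,y},\qquad q=\max_\sigma q_{\sigma,-1}.$$

*Step 1: the slopes on $Z$ are small.* Fix $y$ and a point $x$ in the support of $\nu$. Its two scores differ by at least $M$. Let $s\ge s'$ be the subgradients at the higher and lower score. By (E1) and (E2), the pair $(x,y)$ contributes
$$m_y\nu(x)M\big(s-s'+s^++(s')^-\big)\ge m_y\nu(x)MS_y(x)$$
to $F_+(h)-F_-(h)$. The distributions $A_\pm$ contribute $\frac G2\sum_\sigma(q_{\sigma,1}-q_{\sigma,-1})$.

Moreover, $F_\sigma(1)=0$ gives $|q_{\sigma,1}+q_{\sigma,-1}|\le2H$. Thus (E3) implies
$$(M-2G)H\le G(q_{+,-1}+q_{-,-1}).$$
The sum on the right is therefore nonnegative, so $|q_{\sigma,-1}|\le q$. It follows that
$$H\le4qG/M\le mq/32,\qquad |q_{\sigma,y}|\le2q.\tag{6}$$

*Step 2: $g$ is small.* For $x$ in the support of $\nu$, take $z\ne0$ strictly between its two scores, at which $\varphi$ and $\psi$ are differentiable. Then $|L_y'(z)|\le S_y(x)$.

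By convexity, $\psi'(z)-\kappa g$ and $\varphi'(z)+\kappa g$ are both nonnegative or both nonpositive. Hence
$$\kappa|g|\le\max\{|\varphi'(z)|,|\psi'(z)|\}\le S_1(x)+\kappa S_{-1}(x).$$
Averaging gives $m|g|\le H$. With $\tau=\kappa q/8$, we conclude from (6) that
$$0<|g|\le q/32=\tau/(4\kappa).\tag{7}$$

*Step 3: the scores on $A_\pm$ are widely spread.* Put $\tilde L_y(z)=L_y(z)-L_y(0)+ygz$ and $\tilde L=\tilde L_1+\tilde L_{-1}=L-L(0)$. The functions $\tilde L_y$ are convex, nonnegative, and zero at $0$. So is
$$\tilde L_1(z)-(\kappa-1)\tilde L_{-1}(z)=\varphi(z)-\varphi(0)+\kappa gz.\tag{8}$$

A point $x$ in the support of $A_\sigma$ is positive in problem $\sigma$ and negative in problem $-\sigma$. Its scores are $u=f_\sigma(x)$ and $l=f_{-\sigma}(x)=u-G/2$. Define
$$\beta=s_{\sigma,1}(x)+g\in\partial\tilde L_1(u),\qquad \alpha=s_{-\sigma,-1}(x)-g\in\partial\tilde L_{-1}(l),\qquad r=\alpha+\beta.$$
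Integrals below are taken against $A_++A_-$, which has mass $2$.

If $\alpha>0$, then $u>l\ge0$, and (8) gives $\beta\ge(\kappa-1)\alpha$. Consequently,
$$\int r^+\ge\kappa\int\alpha^+\ge\kappa(q-|g|)\ge\tfrac{31}{32}\kappa q.$$
On the other hand, by (6),
$$\Big|\int r\Big|=\Big|\sum_{\sigma,y}\frac{q_{\sigma,y}}{1-\mu_{\sigma,y}}\Big|\le4H+32mq\le q/4.$$
Both $\int r^+$ and $\int r^-$ are thus at least $4\tau$, so
$$\int_{r>\tau}r\ge2\tau,\qquad\int_{r<-\tau}|r|\ge2\tau.\tag{9}$$

The number $r$ lies between the left derivative of $L$ at $l$ and the right derivative of $L$ at $u$. By (9), there are therefore $z_-\le0\le z_+$ with $\pm\tau\in\partial L(z_\pm)$. Furthermore, $r>\tau$ implies $u\ge z_+$, and $r<-\tau$ implies $l\le z_-$.

Let $W=z_+-z_-$. We claim that $W\ge M$. Otherwise, between the two scores of each $x$ in the support of $\nu$, there is a point of differentiability outside $[z_-,z_+]$. There $|L'|\ge\tau$, so $S_1(x)+S_{-1}(x)\ge\tau$. This gives $H\ge m\tau/\kappa=mq/8$, contradicting (6).

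Now set $\mathcal E=\int(\beta u+\alpha l)$. Checking the cases $l>0$, $u<0$, and $l\le0\le u$ shows that $\beta u+\alpha l\ge r^+l^++r^-u^-$. With (9), this yields
$$\mathcal E\ge2\tau(W-G)\ge\tau W>0.\tag{10}$$

*Step 4: this spread contradicts optimality.* Set $\mathcal E'=\sum_\sigma\sum_Z\omega\nu\,\tilde L(f_\sigma)$. In the inequality $\sum_\sigma F_\sigma(f_\sigma)\le0$, write $s_{\sigma,y}=(s_{\sigma,y}+yg)-yg$. We have $(s_{\sigma,y}+yg)f_\sigma\ge\tilde L_y(f_\sigma)\ge0$ and $\sum_{\sigma,y}y\,\mathbb E_{A_{\sigma y}}f_\sigma=G$. Therefore
$$\frac{\mathcal E}2+\frac m\kappa\mathcal E'\le|g|\Big(G+2m\int(|u|+|l|)+4m\sum_\sigma\sum_Z\omega\nu|f_\sigma|\Big).\tag{11}$$

The tangent lines at $z_\pm$ give $|z|\le\tilde L(z)/\tau+W$ for all $z$. The last double sum in (11) is thus at most $\mathcal E'/\tau+2W$.

If $z^*$ is the point of $[l,u]$ nearest to $0$, then $|u|+|l|=2|z^*|+G/2$ and
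$$\tilde L(z^*)\le\tilde L_1(u)+\tilde L_{-1}(l)\le\beta u+\alpha l.$$
The integral in (11) is therefore at most $2\mathcal E/\tau+4W+G$. Substituting these bounds and (7), we get
$$\frac{\mathcal E}2+\frac m\kappa\mathcal E'\le\frac m\kappa(\mathcal E+\mathcal E')+\frac\tau4\big((1+2m)G+16mW\big).$$
Since $G\le W/4$ and $m\le1/200$, this implies $(\frac12-m)\mathcal E\le\tau W/4$, contradicting (10). □

### 5.3. Proofs of the Main Results

*Proof of Theorem 5.* If $g=0$, the zero function minimizes $J$ on every problem. Two antipodal point masses then prove all the claims. Assume from now on that $g\ne0$.

Apply Lemma 7 with $Z_0=\emptyset$, and then Lemma 8 with $m=256C_1\gamma\Lambda\le1/200$. By Lemma 7(a) and (5), the halfspace $t_{\sigma e}$ has margin error at most $2m/\kappa$ on each class of problem $\sigma$. So both problems satisfy the first conclusion.

If $G>0$, Lemma 9 and Lemma 7(b) give $G\le G/2+2^{-k-1}\|w_+-w_-\|$. Thus, whatever the sign of $G$,
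$$G\le2^{-k}(\|w_+\|+\|w_-\|).$$
For $(x,x')\sim A_+\times A_-$, the score gaps in the two problems are
$$\Delta_+=f_+(x)-f_+(x'),\qquad\Delta_-=f_-(x')-f_-(x).$$
By (E1), $\Delta_++\Delta_-=G$. The two events $\{\Delta_\sigma>2^{-k}\|w_\sigma\|\}$ are therefore disjoint, and one of them has probability at most $1/2$. The law $P_{\sigma,1}\times P_{\sigma,-1}$ is within $4m$ of $A_\sigma\times A_{-\sigma}$ in total variation. This proves the second conclusion.

Now suppose that the space $V$ of functions $\langle w,\Phi\rangle+b$ has dimension $D\le\gamma2^k$. Choose points $o_1,\dots,o_D\in\mathbb S$ that maximize the absolute determinant of the evaluation matrix of a basis of $V$. By Cramer's rule, the interpolation basis $\Psi_1,\dots,\Psi_D$ at these points satisfies $|\Psi_i|\le1$.

Repeat the construction, this time applying Lemma 7 to the map $\Psi/\sqrt D$ with $Z_0=\{o_1,\dots,o_D\}$. Lemmas 8 and 9 are still applied to the original method. Since $h=\sum_ih(o_i)\Psi_i$, its coefficient vector for the new map has norm at most $DM$. Hence
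$$G\le C_1\gamma\Lambda M+\gamma M/2\le mM/128.$$
Lemma 9 forces $G\le0$, so $\Delta_++\Delta_-\le0$. The two AUC values on the distributions $A_\pm$ then sum to at most $1$. One of the two problems therefore has AUC at most $1/2+4m$. □

*Proof of Theorem 2.* For the lower bound, take $d$ large, and use the problem and minimizer of Theorem 5. Let $\rho=2^{-k}\|w\|$. If both $X_1$ and $X_{-1}$ are classified with margin greater than $\rho$, their scores differ by more than $\rho$. The union bound thus gives, for every $b'$,
$$R_\rho(f-b')\ge\pi c_1\big(\tfrac12-C\gamma\Lambda\big)\ge\pi c_1/4.$$
Since $\mathrm{OPT}_\gamma\le2\pi c_1C\gamma\Lambda/\kappa$, the lower bound follows.

For the upper bound, apply Theorem 3 with $k'=\lfloor k/C'\rfloor$, where $C'$ is a large constant. The assumption on $k$ ensures that $k'\ge1$ and $C^{k'}/\gamma\le2^{k-1}$, so $2^{-k}\|w\|\le1/2$. Replacing $k$ by $k'$ decreases $\Lambda$ by at most a constant factor. □

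To illustrate Theorem 5, fix a small $\gamma$ and take $k$ to be a small multiple of $\gamma^{-1/2}$. Since $\Lambda\le k^2$, the theorem applies to every prior. In sufficiently high dimension, any convex PU method with at most $\exp(\epsilon_0/\sqrt\gamma)$ features then has a minimizer with AUC at most $0.51$ on some problem. On that problem, a halfspace has $\gamma$-margin error at most $(1-\pi)/100$ on each class. If $\Omega$ is strictly convex, as in [1, Eq. (12)], then $w$ is unique and every minimizer fails.

## 6. Conclusion

Within the range of Theorem 2, the optimal approximation ratio of convex PU methods is $\Theta(\kappa/(\gamma\Lambda))$ for every pair of costs. For $c_1\ge c_{-1}$, the CSPU loss with a suitable Gaussian kernel and norm constraint can be improved only by a constant factor within this class. For $c_{-1}\gg c_1$, the ratio grows almost linearly in $c_{-1}/c_1$, whatever the losses, regularizer, kernel, and threshold. Stochastic gradient descent on the weighted hinge risk avoids this growth.

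The lower bound concerns one objective fixed before the distribution is chosen. Whether selection among several convex objectives by validation can avoid the factor $\kappa$ remains open.
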